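# A Dichotomy for Learning Typed Pattern Languages with Length Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which bounds on the lengths of variables can be added to non-erasing patterns without losing efficient learnability from positive data. Over every alphabet with at least three letters there are only two possibilities. If each type prescribes an exact length or a minimum length, the languages are learnable in polynomial time from characteristic sets of polynomial size. If some type prescribes a finite range of two or more lengths, then equivalence is undecidable, and no learner has characteristic sets whose size is bounded by a computable function.

The negative result holds over two letters as well, and the single type "at most two letters" suffices for it. It settles two open problems of Nowotka and Wiedenhöft: equivalence of non-erasing pattern languages is undecidable with regular constraints alone, and with length constraints alone. We also exhibit two regular types that force characteristic sets to contain $2^{\Omega(n^{1/3})}$ words for patterns of length $n$.

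## 1 Introduction

A pattern, in the sense of Angluin [1], is a string of terminal symbols and variables. It generates the words obtained by substituting non-empty words for its variables. Although inclusion of pattern languages is undecidable [3, 6, 10], these languages are easy to learn: the algorithm of Lange and Wiehagen [12] recovers a pattern from a few of its shortest words.

Fields in real data have formats, and Koshiba [11] modelled this by giving each variable a *type*, the set of its admissible values. Geilke and Zilles [7] extended Lange and Wiehagen's algorithm to collections of types that possess short *type witnesses*. Their condition is sufficient for learning with polynomial time and data, but leaves open whether any condition is needed. It also requires each type to contain words that belong to no other type. It therefore fails as soon as unrestricted variables are used alongside restricted ones.

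The present paper studies the simplest situation of this kind, in which some variables are unrestricted and others have lower or upper bounds on their length. We show that

- over at least three letters, exact lengths and minimum lengths preserve polynomial learnability, although the shortest words no longer determine the language;
- every other length interval destroys it, to the point that no computable function bounds the length of the examples needed, even for untyped targets;
- for two simple regular types, the number of examples needed is superpolynomial, however long the examples may be.

These results relate to earlier work as follows.

- Nowotka and Wiedenhöft proved equivalence of *erasing* pattern languages undecidable under regular constraints [14] and under length constraints [15]. For non-erasing languages they proved undecidability when both kinds of constraint are available together [15], and left each kind on its own open. We obtain undecidability from the constraint $|x|\le 2$, which is of both kinds.
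- Our reduction starts from the inclusion problem of Bremer and Freydenberger [3]. Cutting a pattern into segments by markers, and letting variables select one of several tests, are ideas from [3, 6, 10]. Arranging for one of the two inclusions to hold automatically follows [14, 15]. The new difficulty is that the only room for parsing a word differently lies inside one overlong value, whose letters are arbitrary.
- Single-letter variables were considered by Case et al. [5] for automatic learners and restricted patterns. Substitutions of length two, over at least three letters, were used by Holte, Mousawi and Zilles [9] to distinguish patterns with equal-length relations. Our learner uses such substitutions too, but has to cope with repeated variables.

## 2 Preliminaries and Background

Throughout, $\Sigma$ is a fixed finite alphabet with $|\Sigma|\ge2$. We write $w[i..j]$ for the factor of $w$ from position $i$ to position $j$. Occurrences of factors are *separated* if at least one letter lies between any two of them. A *run* of a letter $b$ is a maximal factor consisting of $b$'s. The size of a finite set $S$ of words is $\|S\|=\sum_{w\in S}|w|$.

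### 2.1 Patterns and Types

A *pattern* is a non-empty string over $\Sigma\cup X$, where $X$ is an infinite set of variables. A *substitution* is a morphism that fixes the letters of $\Sigma$ and maps variables into $\Sigma^+$. The set of images of a pattern $p$ under substitutions is $L(p)$.

**Definition 1 (cf. [7, 11])** *A* type *is a decidable subset of $\Sigma^+$. For a finite set $\mathcal T$ of types, a* $\mathcal T$-typed pattern *is a pair $(p,T)$, where $T$ assigns a member of $\mathcal T$ to each variable of $p$. Its language $L(p,T)$ consists of the words $\theta(p)$ for which $\theta(x)\in T(x)$ for all variables $x$ of $p$.*

Two typed patterns are *equivalent* if their languages are equal. We use one undecidability result from the literature.

**Theorem 2 (Bremer and Freydenberger [3])** *Over a two-letter alphabet, it is undecidable whether two given untyped patterns $p,p'$ satisfy $L(p)\subseteq L(p')$.*

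### 2.2 Learnability

**Definition 3 (cf. [7, 8])** *A* learner *is any mapping $\mathcal A$ from finite sets of words to descriptions of languages. A finite set $S_L\subseteq L$ is* characteristic *for $L$ if $\mathcal A(S)$ describes $L$ for every finite $S$ with $S_L\subseteq S\subseteq L$.*

*The $\mathcal T$-typed pattern languages are* polynomially learnable *if some learner returns $\mathcal T$-typed patterns in time polynomial in $\|S\|$ and has, for every $\mathcal T$-typed pattern $(p,T)$, a characteristic set for $L(p,T)$ of size polynomial in $|p|$.*

Size means total length here, since a learner has to read its examples. The number of examples is treated in Section 6.2. As in [7], hypotheses need not be consistent with the data before a characteristic set has appeared.

**Proposition 4 ([12]; [7, Proposition 5])** *Lange and Wiehagen's algorithm runs in polynomial time. For every pattern $p$ there is a set $S_p\subseteq L(p)$ of at most $2|p|$ words, all of length $|p|$, such that the algorithm returns $p$, up to renaming of variables, on every finite $S$ with $S_p\subseteq S\subseteq L(p)$.*

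Our lower bounds use the known fact that characteristic sets are tell-tales in the sense of Angluin [2]; see [8, 13].

**Lemma 5** *If $L\subsetneq L'$ have characteristic sets $S$ and $S'$ for the same learner, then $S'$ contains a word of $L'\setminus L$.*

*Proof.* Otherwise $S\cup S'\subseteq L\subseteq L'$, and the hypothesis on $S\cup S'$ describes both $L$ and $L'$. □

## 3 Interval Types

For $\Delta\subseteq\Sigma$, an integer $\alpha\ge1$ and $\alpha\le\beta\le\infty$, let $\Delta^{[\alpha,\beta]}=\{w\in\Delta^+\mid\alpha\le|w|\le\beta\}$.

**Definition 6** *An* interval type *is a type $\Sigma^{[\alpha,\beta]}$. It is* fixed *if $\alpha=\beta$,* unbounded *if $\beta=\infty$, and* capped *if $\alpha<\beta<\infty$.*

**Example 7** *Let $y$ have type $\Sigma^+$, and let $x$ have one of the types $\Sigma$, $\Sigma^{[1,2]}$, $\Sigma^+$. The pattern $xx$ generates three different languages, all with the same shortest words. The pattern $xy$ generates the same language in all three cases, because $y$ can take over the surplus letters of $x$.*

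A learner thus has to detect upper bounds on lengths, and such bounds may be redundant. Our main theorem says that this task is either easy or beyond any computable bound.

**Theorem 8** *Let $|\Sigma|\ge3$, and let $\mathcal T$ be a finite set of interval types with $\Sigma^+\in\mathcal T$. The following statements are equivalent.*

1. *$\mathcal T$ contains no capped type.*
2. *The $\mathcal T$-typed pattern languages are polynomially learnable.*
3. *Some learner has characteristic sets for all $\mathcal T$-typed pattern languages, with sizes bounded by a computable function of the pattern length.*
4. *Equivalence of $\mathcal T$-typed patterns is decidable in polynomial time.*
5. *Equivalence of $\mathcal T$-typed patterns is decidable.*

Clearly 2 implies 3, and 4 implies 5. Theorem 9 below shows that 1 implies 2 and 4. Theorem 14 shows that each of 3 and 5 implies 1.

## 4 Polynomial-time Learning without Capped Types

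**Theorem 9** *Let $|\Sigma|\ge3$, and let $\mathcal T$ be a finite set of fixed and unbounded interval types with $\Sigma^+\in\mathcal T$. Then the $\mathcal T$-typed pattern languages are polynomially learnable, and their equivalence is decidable in polynomial time.*

The proof rests on a normal form and three lemmas. For a pattern $\pi$ and a set $U$ of its variables, let $L(\pi,U)$ be the language obtained by giving the variables in $U$ type $\Sigma^+$ and all others type $\Sigma$. Every $\mathcal T$-typed pattern $(p,T)$ can be put in this form with $|\pi|=O(|p|)$. Split each variable of minimum length $\alpha$ into $\alpha$ variables, and put these into $U$ if the type is unbounded.

In this section, "followed" and "preceded" always refer to immediate neighbours in $\pi$.

**Definition 10** *A variable $y$ is* tied after *a variable $x$ if every occurrence of $y$ is preceded by $x$. A variable $x$ is* right-absorbed *by $U$ if every occurrence of $x$ is followed by a variable of $U$ that is tied after $x$. The notions* tied before *and* left-absorbed *are the mirror images. The set $U$ is* closed *if it contains every variable that it absorbs on either side. Its least closed superset is $\operatorname{cl}(U)$.*

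**Lemma 11** *$L(\pi,\operatorname{cl}(U))=L(\pi,U)$, and $\operatorname{cl}(U)$ is computable in polynomial time.*

*Proof.* Add absorbed variables one at a time. Suppose $x\notin U$ is right-absorbed and $\theta(x)=\sigma w$ with $\sigma\in\Sigma$. Change the value of $x$ to $\sigma$, and prepend $w$ to the value of every variable that follows $x$. The word $\theta(\pi)$ is unchanged. The left-absorbed case is symmetric. □

To show that no other upper bound is redundant, we use the following words. A *test* for a variable $z$ is a substitution $\theta$ such that, for three distinct letters $a,b,c$:

- $\theta(z)=ab$;
- at most one variable has value $a$, and at most one has value $b$;
- all remaining variables have value $c$.

We call $\theta(\pi)$ a *test word* for $z$. The test is *tame* if no variable with value $a$ is followed by $z$ or by the terminal $a$, and no variable with value $b$ is preceded by $z$ or by the terminal $b$.

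Suppose $z\notin U$ and $\theta(\pi)=\varphi(\pi)$, where $\varphi$ respects the types of $(\pi,U)$. The *offset* of an occurrence of a symbol in $\pi$ is the starting position of its $\varphi$-image minus that of its $\theta$-image. The first symbol has offset $0$, and so does the end of $\pi$. Going from left to right, the offset drops by one across $z$, does not decrease across a variable of $U$, and is unchanged across any other symbol.

**Lemma 12** *In this situation, if $\theta$ is tame, then either all occurrences of $z$ have offset $0$ or all have offset $1$.*

*Proof.* Let $\delta_1,\dots,\delta_k$ be their offsets, from left to right. We have
$$\delta_1\ge0,\qquad \delta_{i+1}\ge\delta_i-1,\qquad \delta_k\le1.$$
The first $\delta_i$ that is at most $1$ is therefore $0$ or $1$, so $\varphi(z)\in\{a,b\}$. By symmetry, assume $\varphi(z)=a$. Then no $\delta_i$ equals $1$, and downward induction gives $\delta_i\le0$ for all $i$.

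Suppose $i$ is least with $\delta_i<0$. Then $i>1$, $\delta_{i-1}=0$ and $\delta_i=-1$. Every symbol after the $(i-1)$-st $z$, up to and including the $i$-th, has offset $-1$. Its $\varphi$-image is thus the last letter of the $\theta$-image of its left neighbour.

Let $g$ be the nearest symbol to the left of the $i$-th $z$ that is not the terminal $a$. The right neighbour of $g$ is $z$ or $a$, so $\theta(g)$ ends in $a$. Hence $g$ is a variable with value $a$, contradicting tameness. □

**Lemma 13** *If $U$ is closed and $z\notin U$ is a variable of $\pi$, then some test word for $z$ is not in $L(\pi,U)$.*

*Proof.* If two consecutive occurrences of $z$ have no variable of $U$ between them, their offsets must differ. By Lemma 12, the test that maps all other variables to $c$ then suffices. So assume:

$(\dagger)$ Between any two occurrences of $z$ there is a variable of $U$.

Choose a maximal sequence $z=y_0,y_1,\dots,y_k=y$ of variables outside $U$, each tied after the previous one. Their first occurrences are in increasing order, so they are distinct. Every occurrence of $y$ is the end of a factor $y_0y_1\cdots y_k$. Since $y$ is not right-absorbed and the sequence is maximal, we can fix one of the following obstacles.

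1. $\pi$ ends with $y$.
2. Some occurrence of $y$ is followed by a terminal $g$.
3. Some occurrence of $y$ is followed by a variable $x$, and another occurrence of $x$ either starts $\pi$ or is preceded by a symbol $g\ne y$.

Symmetrically, choose $z=y'_0,\dots,y'_{k'}=y'$ using "tied before", and fix an obstacle with symbol $g'$, if it has one. By $(\dagger)$, no $y_i$ is followed by $z$, no $y'_i$ is preceded by $z$, and $y\ne y'$ unless both equal $z$.

Let $\sigma$ denote $b$ if $y=z$, and $a$ otherwise. Let $\sigma'$ denote $a$ if $y'=z$, and $b$ otherwise. As there are at least three letters, we can choose distinct $a,b,c$ so that $\sigma\ne g$ and $\sigma'\ne g'$ whenever these symbols are terminals. Define $\theta(z)=ab$, and

- $\theta(y)=a$ if $y\ne z$ and $y$ is never followed by the terminal $a$;
- $\theta(y')=b$ if $y'\ne z$ and $y'$ is never preceded by the terminal $b$.

All remaining variables get the value $c$. This test is tame.

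Suppose $\theta(\pi)=\varphi(\pi)$, where $\varphi$ respects the types. By Lemma 12 and symmetry, assume that all occurrences of $z$ have offset $0$. Then every offset is $0$ or $-1$. Induction along $y_0,\dots,y_k$ shows that the offset just after each occurrence of $y$ is $-1$. This excludes Obstacle 1. It also shows that the $\varphi$-image of any symbol following $y$ begins with the last letter of $\theta(y)$.

If $\theta(y)=c$, then $y$ is somewhere followed by the terminal $a$, a contradiction. So $\theta(y)$ ends in $\sigma$, which excludes Obstacle 2.

In Obstacle 3, $\varphi(x)$ begins with $\sigma$. We have $x\ne z$ by $(\dagger)$. Also $x\ne y$, since for $k\ge1$ the variable $y$ is always preceded by $y_{k-1}$. Consider the other occurrence of $x$. If its offset is $0$, then $\theta(x)=\sigma$. If its offset is $-1$, then $g$ exists and $\theta(g)$ ends in $\sigma$, so $g$ is a variable. Thus $x$ or $g$ is a variable other than $y$ whose value ends in $\sigma$.

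If $y\ne z$, then $\sigma=a$ and there is no such variable. If $y=z$, then $\sigma=b$ and that variable is $y'\neq z$. So either $x=y'$, or $g=y'$ and hence $x=y'_{k'-1}$. In both cases some $y'_i$ is preceded by $z$, a contradiction. □

*Proof of Theorem 9.* Link $x$ to $y$ if $y$ is tied after $x$ and $x$ is tied before $y$. The links partition the variables of $\pi$ into paths, which we call *chains*. A chain occurs in $\pi$ only as a whole, and a closed set contains all or none of its variables. On input $S$, the learner proceeds as follows.

**Algorithm 1.**

1. *Compute a pattern $\pi$ from $S$ with Lange and Wiehagen's algorithm.*
2. *Let $U_S$ be the set of variables of $\pi$ all of whose test words are in $S$.*
3. *Give every variable in $\operatorname{cl}(U_S)$ the type $\Sigma^+$.*
4. *Write the length of each remaining chain as a sum of lengths of fixed types in $\mathcal T$, and merge its variables accordingly.*
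5. *Return the resulting typed pattern, or a default pattern if a step failed.*

Each variable has $O(|\pi|^2)$ test words, and Step 4 can be done by dynamic programming. The running time is therefore polynomial.

Let the target $(p,T)$ have the form $(\pi,U)$ after splitting. Let $S^*$ consist of the set $S_\pi$ from Proposition 4 and all test words for variables in $U$. Then $S^*\subseteq L(\pi,U)$ and $\|S^*\|=O(|p|^4)$.

If $S^*\subseteq S\subseteq L(\pi,U)$, Step 1 finds $\pi$. Lemmas 11 and 13 give $U\subseteq U_S\subseteq\operatorname{cl}(U)$, so $\operatorname{cl}(U_S)=\operatorname{cl}(U)$. Every remaining chain is composed of whole fixed-type variables of $p$, so Step 4 succeeds. The output generates the target language.

Finally, the shortest words of $L(\pi,U)$ determine $\pi$ up to renaming. By Lemmas 11 and 13, the test words in the language then determine $\operatorname{cl}(U)$. Equivalence is thus decided by comparing the pairs $(\pi,\operatorname{cl}(U))$. □

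## 5 Undecidability for Capped Types

The negative result needs only two letters, and the capped type may use a subalphabet.

**Theorem 14** *Let $\Delta\subseteq\Sigma$ with $|\Delta|\ge2$, and let $1\le\alpha<\beta<\infty$. Suppose $\mathcal T$ contains $\Sigma^+$, $\Delta^+$ and $\Delta^{[\alpha,\beta]}$.*

1. *Equivalence of $\mathcal T$-typed patterns is undecidable.*
2. *No learner, computable or not, has characteristic sets for all $\mathcal T$-typed pattern languages with word lengths bounded by a computable function of the pattern length.*

Theorem 8 uses the case $\Delta=\Sigma$. Another instance consists of free text, digit strings, and strings of two to four digits.

Fix distinct letters $a,b\in\Delta$. We need two preparatory lemmas. The first recodes an inclusion problem so that long runs of $b$ become available as markers.

**Lemma 15** *From patterns $A^\circ,B^\circ$ over $\{a,b\}$ one can compute untyped patterns $A,B_1,\dots,B_k$ over $\Sigma$, with pairwise disjoint sets of variables, such that the following hold.*

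1. *If $L(A^\circ)\subseteq L(B^\circ)$ over $\{a,b\}$, then $L(A)\subseteq\bigcup_iL(B_i)$.*
2. *Otherwise, $L(A)\setminus\bigcup_iL(B_i)$ contains a word without the factor $bb$.*
3. *Replacing all variables by $a$ in any of $A,B_1,\dots,B_k$ gives a word without the factor $bbb$.*

*Proof.* Define a morphism $h$ by $h(a)=ba$, $h(b)=baa$, and $h(x)=bx$ for variables $x$. It is injective on $\{a,b\}^+$. For every pattern $p$ over $\{a,b\}$,
$$L(h(p))\cap\{ba,baa\}^+=h(L(p)),$$
where $L(p)$ is taken over $\{a,b\}$. Indeed, the image of each symbol of $p$ starts with $b$, and so starts at a codeword boundary. Conversely, every non-empty product of codewords is $b$ followed by a non-empty word.

Put $A=a\,h(A^\circ)\,ba$ and $B_1=a\,h(B^\circ)\,ba$. Let the other $B_i$ be the patterns $xfy$ for $f\in\{bb,aaa\}\cup(\Sigma\setminus\{a,b\})$, and rename variables apart. A word $awba\in L(A)$ avoids these other languages exactly when $w\in\{ba,baa\}^+$. Statements 1 and 2 now follow from the displayed identity. Statement 3 holds by inspection. □

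The second lemma says that long words either share a factor or are highly repetitive. It also supplies a word that is far from repetitive and has no long runs of $b$.

**Lemma 16** *Let $C\ge1$ be an integer, and let $\kappa\in\Delta^+$ begin and end with $a$. One can compute integers $M\ge15$, $N\ge1$ and $n$, with $n$ as large as desired, that have the following properties. Call a word* repetitive *if it has $N+2$ separated occurrences of some word of length $M$.*

1. *Any six non-repetitive words in $\Delta^{n-2}$ have a common factor of length $15$. The word $b^{n-2}$ is repetitive.*
2. *For any length $\lambda\le Cn$ and any position at which $\kappa$ fits, one can compute $V\in\Delta^\lambda$ with $\kappa$ at that position such that $V$ begins and ends with $a$, all runs of $b$ outside this copy of $\kappa$ have length at most $8$, and every word of length $M$ occurs fewer than $N$ times in $V$.*

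*Proof.* Let $q=|\Delta|$ and $\gamma=q^5-1$. Then $\gamma^3\ge(31/32)^3q^{15}>\frac56q^{15}$. Hence we can choose $j$ so that, with
$$M=15j,\qquad Q=\left(\tfrac56q^{15}\right)^j,$$
we have $\gamma^{3j-1}\ge4C(M+1)Q$. For large $n$, put $N=\lfloor n/(2(M+1)Q)\rfloor$.

A word of length $n-2$ has $\lfloor(n-2)/(M+1)\rfloor$ separated occurrences of factors of length $M$. For large $n$ it is therefore repetitive if it has at most $Q$ distinct factors of that length. This applies to $b^{n-2}$. If six words have no common factor of length $15$, one of them misses at least a sixth of $\Delta^{15}$, and so has at most $Q$ factors of length $M$. This proves Statement 1.

For Statement 2, take a cyclic de Bruijn sequence [4] of order $3j-1$ over the $\gamma$ blocks in $\Delta^5\setminus\{b^5\}$. It contains each sequence of $3j-1$ blocks exactly once. Repeat it periodically and take the first $\lambda$ letters. This word avoids $b^9$.

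An occurrence of a word of length $M$ covers at least $3j-1$ whole blocks. Two occurrences of the same word whose positions agree modulo $5$ are thus a multiple of $5\gamma^{3j-1}$ apart. So each word of length $M$ occurs at most
$$\frac{\lambda}{\gamma^{3j-1}}+5\le\frac{n}{4(M+1)Q}+5$$
times.

Overwrite the first and last letters with $a$, and the prescribed positions with $\kappa$. This lengthens no run of $b$ outside $\kappa$, and adds at most $|\kappa|+M+1$ occurrences of any word of length $M$. For large $n$ the total is below $N$. All the thresholds on $n$ are computable. □

### 5.1 The Construction

Take $A,B_1,\dots,B_k$ from Lemma 15, and let $A_0$ result from $A$ by replacing all variables by $a$. Define two markers and a *key*:
$$\langle\;=ab^9a,\qquad \rangle\;=ab^{10}a,\qquad \kappa=\langle A_0\rangle a^{16}.$$

Apply Lemma 16 with $C=14\beta$ and $n\ge\max(\beta,|\kappa|)$. Let $r$ be least with $r(\beta-\alpha)+1\ge13n$, and put
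$$\ell=r\alpha,\qquad \lambda=r\beta+1,\qquad s=\lambda-\ell .$$
Then $13n\le s\le14n$ and $\lambda\le\beta s\le Cn$. A product of $r$ variables of type $\Delta^{[\alpha,\beta]}$ ranges over exactly $\Delta^{[\ell,\lambda-1]}$.

Let $V$ be the word of length $\lambda$ from Lemma 16, with $\kappa$ starting at position $\ell+6n+1$. Let $V'$ be its suffix of length $s$. Since $s-6n\ge6n+|\kappa|$, we have:

$(\ddagger)$ Every factor of $V'$ of length at least $s-6n$ contains $\kappa$.

Let $f_{k+1},\dots,f_e$ list all words in $\Delta^{[1,s]}$ that do not end in $b$ and are not factors of $V'$.

A *flag* is a string of $15$ distinct new variables. We use flags
$$H,\ H',\qquad F_1,\dots,F_e,\qquad E_1,\dots,E_{e-1},\qquad G_1,\dots,G_k,$$
and let $E_e$ be another name for $F_e$. Each occurrence of the sign $*$ denotes a new variable that is used only once. Let $W$ and $W'$ be strings of $M$ new variables each. Put $D=W*W*\cdots*W$ and $D'=W'*W'*\cdots*W'$, with $N$ copies each.

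With one further variable $z$, the *rows* are the following patterns:
$$
\begin{array}{lll}
(1)& *\,H\,z\,H'\,* &\\
(2)& *\,z*F_1*H*D*z\,* &\\
(3)& *\,z*D'*H'*F_1*z\,* &\\
(4_i)& *\,z*E_i*F_i*F_{i+1}*z\,* & 1\le i<e\\
(5_i)& *\,z*f_i*E_i\,* & k<i\le e\\
(6_i)& *\,z*G_i*E_i\,* & 1\le i\le k\\
(7_i)& *\,z*\langle A\rangle a^{16}*\langle B_i\rangle*G_i\,* & 1\le i\le k.
\end{array}
$$

Choose $J$ larger than $s$ plus the length of the longest row. Let $P$ be the concatenation of the rows, with the separator $ab^Ja$ between consecutive rows. Give all variables except $z$ the type $\Sigma^+$. Let $K$ be the language of $P$ when $z$ ranges over $\Delta^{[\ell,\lambda-1]}$, and $K'$ its language when $z$ ranges over $\Delta^{[\ell,\infty]}$. Then $K\subseteq K'$.

The idea is that shortening an overlong value of $z$ moves $H$ or $H'$ in Row 1. If the value is repetitive, Rows 2 and 3 accommodate this by moving $D$ or $D'$ into it. Otherwise $F_1$ moves, and Rows 4 pass the movement on to some $E_i$. Rows 5 accommodate this if the value differs substantially from $V$. In the remaining case the value contains the key, and Rows 6 and 7 require some $B_i$ to match the old value of $A$.

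### 5.2 Correctness of the Construction

**Lemma 17** *If $L(A^\circ)\not\subseteq L(B^\circ)$, then $K\ne K'$.*

*Proof.* Choose $\theta$ on the variables of $A$ so that $\theta(A)$ is as in Lemma 15.2. Put $\theta(z)=V$. Map the variables of the $B_i$ to $a$, the $*$ before $f_i$ in each Row $5_i$ to $b^s$, and all other variables to $b$. Then $\theta(P)\in K'$.

Suppose $\varphi(P)=\theta(P)$ with $\ell\le|\varphi(z)|<\lambda$. The factor $b^J$ occurs in $\theta(P)$ only in the separators, so $\varphi$ and $\theta$ give each row the same image.

Call a flag *raised* if its $\varphi$-image contains a letter other than $b$. A flag that is not raised lies in a run of $b$ of length at least $15$. No such run meets a copy of $V$.

Row 1 has image $b^{16}Vb^{16}$. If neither $H$ nor $H'$ were raised, they would lie in different runs, and $\varphi(z)$ would contain $V$. As $|\varphi(z)|<\lambda$, one of them is raised.

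Rows 2, 3 and $4_i$ have images of the form $bVb^tVb$, and their unraised flags lie in the central run. Suppose $H$ is raised and $F_1$ is not. In Row 2, $H$ then reaches into the second copy of $V$, so $\varphi(D)$ is a factor of $V$. Since $|\varphi(W)|\ge M$, some word of length $M$ occurs $N$ times in $V$, which is false. Row 3 gives the same conclusion for $H'$. Hence $F_1$ is raised.

In Row $4_i$, if neither $E_i$ nor $F_{i+1}$ is raised, then $F_i$ lies between them in the central run and is not raised either. Since $E_e=F_e$, some $E_i$ is raised.

Suppose $i>k$. Row $5_i$ has image $bVb^sf_ib^{17}$. As $E_i$ is raised, the occurrence of $f_i$ used by $\varphi$ ends before the last letter of the displayed $f_i$. That letter is not $b$. So the occurrence cannot start after $V$, as it would contain too few letters other than $b$. It has length at most $s$ and does not end in $b$, so it ends within $V$. It is preceded by $\varphi(*z*)$, which has at least $\ell+2$ letters. Thus $f_i$ is a factor of $V'$, a contradiction.

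So $i\le k$. Row $6_i$ has image $bVb^{33}$. As $E_i$ is raised, $G_i$ lies within $V$ and is raised too. Row $7_i$ has image
$$b\,V\,b\,\langle\theta(A)\rangle\,a^{16}\,b\,\langle\theta(B_i)\rangle\,b^{17}.$$
Each marker occurs here exactly three times: once in the key inside $V$, and twice as displayed. Since $G_i$ is raised, the two closing markers of the row must be matched with the first two occurrences of $\rangle$. The opening marker between them is then matched with the one before $\theta(A)$. Hence $\varphi(B_i)=\theta(A)$, contradicting the choice of $\theta(A)$. □

**Lemma 18** *If $L(A^\circ)\subseteq L(B^\circ)$, then $K=K'$.*

*Proof.* Let $\theta$ be a substitution with $v=\theta(z)\in\Delta^{\lambda+d}$ for some $d\ge0$. We construct $\varphi$ with $\varphi(P)=\theta(P)$ and $\varphi(z)\in\Delta^{[\ell,\lambda-1]}$.

Call the maximal $*$-free factors of a row its *pieces*. Each $*$ occurs only once. It therefore suffices to define $\varphi$ on the other variables and to place the $\varphi$-images of the pieces in the $\theta$-image of their row, in order, separated, and avoiding the first and last letter.

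We use these conventions:

- Variables that are not mentioned keep their values.
- Pieces that are not mentioned stay on their own $\theta$-images.
- $\varphi(z)$ is a specified factor of $v$, and each $z$ is placed on that factor in its own copy of $v$.
- Flags, $W$ and $W'$ receive new values letter by letter.

For $0\le o\le d$, *window* $o$ is $v[o+1..o+\lambda]$. It has six *zones* $Y_1,\dots,Y_6$. They occupy positions $t+2,\dots,t+n-1$ of the window, for
$$t=0,\quad n,\quad 2n,\quad \ell+3n,\quad \lambda-2n,\quad \lambda-n,$$
respectively. The zones have length $n-2$ and are separated. Call $o$ *left-easy* if one of $Y_1,Y_2,Y_3$ is repetitive, and *right-easy* if one of $Y_4,Y_5,Y_6$ is.

*Case 1: every $o\in\{0,\dots,d\}$ is left-easy or right-easy.* Declare $-1$ left-easy and $d+1$ right-easy. Let $o\le d$ be the largest left-easy number. Then $o+1$ is right-easy.

If $o=-1$, let $\varphi(z)$ begin at the start of $v$. Otherwise, take $N+2$ separated occurrences of a word $w$ of length $M$ in one of the first three zones of window $o$. Let $\varphi(z)$ begin just after the last occurrence. Put $\varphi(W)=w$, and let $\varphi(H)$ be the last $15$ letters of $w$. In the second copy of $v$ in Row 2, place $H$ in the first occurrence and the $N$ copies of $W$ on the next $N$ occurrences.

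The end of $\varphi(z)$ is chosen symmetrically. If $o=d$, it is the end of $v$. Otherwise, take $N+2$ separated occurrences of a word $w'$ of length $M$ in one of the last three zones of window $o+1$. Let $\varphi(z)$ end just before the first occurrence. Put $\varphi(W')=w'$, and let $\varphi(H')$ be the first $15$ letters of $w'$. In the first copy of $v$ in Row 3, place the copies of $W'$ on the middle $N$ occurrences and $H'$ in the last one.

Now $\varphi(HzH')$ is a factor of $\theta(HzH')$, which takes care of Row 1. In the remaining rows only $z$ changes.

The word $\varphi(z)$ covers $v[o+3n+1..o+3n+\ell]$, so its length is at least $\ell$. It lies in the union of those of the windows $o$ and $o+1$ that exist. This union has at most $\lambda+1$ letters, of which $\varphi(z)$ omits at least $M$. Hence $|\varphi(z)|<\lambda$.

*Case 2: some window has no repetitive zone.* Work in that window. By Lemma 16, its zones have a common factor $\omega$ of length $15$. Fix an occurrence of $\omega$ in each zone. Let $\varphi(z)$ be the factor between the occurrences in $Y_3$ and $Y_4$. Its length is in $[\ell,\lambda-1]$.

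The zone $Y_5$ is not repetitive, so it contains a letter other than $b$. Let $f$ be the factor from position $\ell+4n+1$ of the window to such a letter. Then $s-6n\le|f|\le s$, and $f$ is separated from both $\varphi(z)$ and $Y_6$. Select an index $i$ as follows.

- If $f$ is not a factor of $V'$, take $i>k$ with $f=f_i$.
- Otherwise $f$ contains $\kappa$, by $(\ddagger)$. Using Lemma 15.1, take $i\le k$ with $\theta(A)\in L(B_i)$. Define $\varphi$ on the variables of $A$, $B_i$ and $G_i$ so that $\varphi(A)=A_0$, $\varphi(B_i)=\theta(A)$ and $\varphi(G_i)=a^{15}$.

Give $H,H',F_1,\dots,F_i$ and $E_i$ the value $\omega$. In Row 1, $\omega\varphi(z)\omega$ is a factor of $v$. The other changed pieces are placed as follows.

| Row | Placement |
|---|---|
| $2$ | $F_1,H$ in $Y_5,Y_6$ of the first copy of $v$ |
| $3$ | $H',F_1$ in $Y_1,Y_2$ of the second copy |
| $4_j$, for $j<i$ | $F_j,F_{j+1}$ in $Y_1,Y_2$ of the second copy |
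| $4_i$, if $i<e$ | $E_i,F_i$ in $Y_5,Y_6$ of the first copy |
| $5_i$, if $i>k$ | $f_i$ on $f$, and $E_i$ in $Y_6$ |
| $6_i$, if $i\le k$ | $G_i$ in the key inside $f$, and $E_i$ in $Y_6$ |
| every $7_j$, if $i\le k$ | $\langle A\rangle a^{16}$ on the key inside $f$ |
| $7_i$ in addition, if $i\le k$ | $\langle B_i\rangle$ on $\langle\theta(A)\rangle$, and $G_i$ on the last $15$ letters of the following $a^{16}$ |

In every row the pieces are in order and separated. Hence $\theta(P)\in K$. □

*Proof of Theorem 14.* Replace $z$ in $P$ by $r$ new variables of type $\Delta^{[\alpha,\beta]}$. This gives a $\mathcal T$-typed pattern $(p,T)$ for $K$. Replacing $z$ instead by $\ell$ new variables of type $\Delta^+$ gives a $\mathcal T$-typed pattern $(p',T')$ for $K'$. Both are computable from $A^\circ$ and $B^\circ$. By Lemmas 17 and 18, they are equivalent exactly when $L(A^\circ)\subseteq L(B^\circ)$. Theorem 2 yields Statement 1.

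Suppose a computable function $\xi$ bounded the word lengths in some learner's characteristic sets. By Lemma 5, $K\ne K'$ would hold exactly when $K'\setminus K$ contains a word of length at most $\xi(|p'|)$. Membership in typed pattern languages is decidable, so this would decide whether $L(A^\circ)\subseteq L(B^\circ)$. This proves Statement 2. □

This also completes the proof of Theorem 8. For $\Delta=\Sigma$ the pattern $p'$ is untyped, so the long examples are needed for ordinary pattern languages.

## 6 Extensions of the Lower Bound

### 6.1 Constraints and Negative Examples

In [14, 15], a regular constraint confines a variable to a regular language. A length constraint is a disjunction of systems of linear inequalities in the lengths of the variables. The condition $|x|\le2$ is of both kinds, so Theorem 14 with $\mathcal T=\{\Sigma^+,\Sigma^{[1,2]}\}$ gives the following.

**Corollary 19** *Over every alphabet with at least two letters, equivalence of non-erasing pattern languages is undecidable with regular constraints alone, and with length constraints alone. This holds even if one pattern is unconstrained and all constraints of the other have the form $|x|\le2$.*

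Theorem 14.2 also holds when characteristic sets may contain labelled negative examples. If neither of the two sets for $K\subsetneq K'$ mentioned a word of $K'\setminus K$, their union would be a correct sample for both languages. A computable bound would therefore again decide whether $K=K'$.

### 6.2 The Number of Examples

One might count only the examples and ignore their lengths. Even this measure is not polynomial for all finite sets of regular types.

**Theorem 20** *Let $a,b\in\Sigma$ be distinct, and let $\mathcal T$ contain $\{a,b\}$ and $(ab)^+$. For every $n\ge1$ there is a $\mathcal T$-typed pattern of length $O(n^3)$ with the following property. If a learner has characteristic sets for all $\mathcal T$-typed pattern languages, then each of its characteristic sets for this pattern has at least $2^n$ words.*

*Proof.* Write $u=ab$ and $I=\{1,\dots,n\}\times\{a,b\}$. Let $x_1,\dots,x_n$ have type $\{a,b\}$. Let $d_1,\dots,d_n$, and $z_j$ and $e_{j,k}$ for $j,k\in I$, have type $u^+$. The *blocks* are the variables $d_i$ and the strings
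$$Z_j=z_j\prod_{k\in I}e_{j,k}\,e_{k,j}\qquad(j\in I).$$

Put $c_{(i,a)}=x_ib$ and $c_{(i,b)}=ax_i$. For $j=(i,\sigma)$, *row* $j$ is $\Lambda_j\,c_j\,Z_j\,d_i$, where $\Lambda_j$ is the product of all blocks other than $Z_j$ and $d_i$. Let $p$ be $x_1\cdots x_n$ followed by all rows, and let $L$ be its language. Then $|p|=O(n^3)$.

Under any substitution respecting the types, all rows have equal length. A word of $L$ therefore determines the values of the $x_i$ and the images of the rows. Call row $j=(i,\sigma)$ *open* if $x_i$ has value $\sigma$. The image of an open row is a power of $u$. In any other row, $c_j$ becomes $aa$ or $bb$, and the image of the row determines the image of $Z_jd_i$.

For $w=w_1\cdots w_n\in\{a,b\}^n$, let $L_w\subseteq L$ be the language obtained by replacing every $z_{(i,w_i)}$ in $p$ by $u$. We prove two claims.

*First, $L_w\ne L$.* Map $x_1\cdots x_n$ to $w$, map $z_{(1,w_1)}$ to $u^2$, and map all other variables to $u$. Each row is then one copy of $u$ longer than its minimum. Suppose the resulting word is in $L_w$. The rows that are not open force all $d_i$ and all remaining $z_j$ to have value $u$. Each $e_{j,k}$ occurs twice in every row, so these variables cannot supply exactly one extra copy. This is a contradiction.

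*Second, every word of $L$ that begins with some $w'\in\{a,b\}^n\setminus\{w\}$ is in $L_w$.* Take a substitution generating the word. Removing one copy of $u$ from each of $z_j$ and $z_k$ (two from $z_j$ if $j=k$) and adding one to $e_{j,k}$ changes no block. We may therefore assume that all $z_j$ have value $u$, except for at most one with value $u^2$. If there is no exception, we are done. Otherwise let its index be $j=(i,\sigma)$.

If row $j$ is not open, move the extra copy from $z_j$ to $d_i$. This carries a copy across $c_{j'}$ only in the other row $j'$ belonging to $i$, which is open.

If row $j$ is open, choose $i'$ with $w'_{i'}\ne w_{i'}$, and move the extra copy to $z_k$ for $k=(i',w'_{i'})$. This can affect only rows $j$ and $k$, both of which are open.

In either case the word is unchanged, and all $z_{(i,w_i)}$ now have value $u$. This proves the second claim.

By Lemma 5 and the two claims, a characteristic set for $L$ contains a word beginning with $w$ for every $w\in\{a,b\}^n$. □

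The two types in Theorem 20 are disjoint and have at least two words each. The first condition on type witnesses in [7, Definition 6] is thus not sufficient by itself for polynomial learnability.

## 7 Conclusion

Polynomial learning of typed pattern languages does require conditions on the types, even for very simple regular types. For length intervals used together with unrestricted variables, over at least three letters, we found the exact condition: no type may be capped. Without capped types, substitutions of length at most two expose the normal form of a pattern. With a capped type, no computable bound on the length of the examples suffices.

Several questions remain open. Over two letters, Theorem 14 applies but Theorem 9 is not known to hold, and closure no longer captures all redundancy. For example, if $x_1,x_2,x_3$ are unrestricted, the pattern $x_1azx_2zax_3$ generates the same language over $\{a,b\}$ whether $z$ has type $\Sigma$ or $\Sigma^+$. We also do not know whether capped types force a superpolynomial number of examples, or whether polynomial learnability is decidable for a given finite set of regular types.
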